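\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]

\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Type}{\mathit{Type}}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\Len}{\mathrm{Len}}

\title{On the well-founded part of the cumulativity relation in ECC and the length of its decreasing sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulativity relation of the Extended Calculus of Constructions ($ECC$) is not well-founded on all terms. Ken, Natori, Tojo and Watanabe proved that it is well-founded on terms with a normal form and on types in a valid context. We sharpen both theorems:
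\begin{enumerate}
\item We assign a weight to every term. No infinite decreasing sequence starts from a term if and only if its weight is finite, and the weight is then the length of the longest decreasing sequence. The set of such terms is $\Sigma^0_2$-complete.
\item Fix $k\geq 1$. Consider the types whose syntax trees have height at most $n$, and such that no universe above $\Type_k$ occurs in the type or in its context. The greatest length of a decreasing sequence from such a type lies between $t^k(n-O(\log n))$ and $t^k(n+\log^*n+2)$, where $t^k$ is the $k$-th iterate of the tower function.
\end{enumerate}
The proofs assume no normalisation theorem.
\end{abstract}

\section{Introduction}

An induction along a subtyping relation is available exactly at those terms from which no infinite decreasing sequence starts. For the cumulativity relation $\preceq$ of the Extended Calculus of Constructions $ECC$ \cite{Luo}, some terms lack this property. Ken, Natori, Tojo and Watanabe \cite{KNTW} give a counterexample, which they report was known to Luo in 2001. They also prove that $\prec$ is well-founded on the types in a valid context and on the terms with a normal form \cite[Theorems 3.3 and 3.4]{KNTW}.

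These theorems leave two questions. The first is what the well-founded part of $\prec$ is, since both conditions are only sufficient. The second is how long a decreasing sequence from a given type can be. The size of the normal form is a poor guide here. $ECC$ contains System F, in which Ackermann's function is definable \cite{GLT}, and a type may contain any term of System F as the argument of a predicate. So the size of the normal form of a type has no primitive recursive bound, even if $\Prop$ is the only universe that occurs.

In this article we answer both questions. Let $t(0):=1$ and $t(m+1):=2^{t(m)}$. Let $t^k$ be the $k$-th iterate of $t$, and let $\log^*n$ be the least $r$ with $t(r)\geq n$.
\begin{enumerate}
\item The \emph{weight} of an arbitrary term counts $i+1$ for each $\Type_i$ that reduction can expose in a covariant position. The well-founded part of $\prec$ consists exactly of the terms of finite weight, and on it the weight is the rank function. We also determine the ordered set below every term (Theorem \ref{criterion}). The well-founded part is $\Sigma^0_2$-complete, so no recursively enumerable condition, such as typability or normalisability, can describe it (Proposition \ref{complete}).
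\item Let $k\geq1$. Let $A$ be a $\Gamma$-type of height at most $n$, and suppose that no universe above $\Type_k$ occurs in $\Gamma$ or $A$. Then every decreasing sequence from $A$ has at most
\[
t^k(n+\log^*n+2)
\]
steps. Conversely, some such $A$ starts a decreasing sequence of closed types with
\[
t^k\bigl(n-3\lceil\log_2(n+k)\rceil-11\bigr)
\]
steps, provided that this argument of $t^k$ is nonnegative. For $k=0$ the exact maximum is $2^n$ (Theorem \ref{length}).
\end{enumerate}
Thus each further predicative universe costs exactly one more iteration of the tower function, and the bound is primitive recursive in $n$ and $k$ in spite of impredicativity.

The proof of well-foundedness for types in \cite{KNTW} relies on Luo's quasi-normalisation theorem. We use only the basic metatheory of $ECC$ and the existence of principal types, and we obtain a quantitative form of quasi-normalisation along the way (Proposition \ref{quasi}).

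\section{Acknowledgement}

Several ideas below come from earlier work. The weight is an additive variant of the measure $\varphi$ that \cite{KNTW} defines on normalisable terms. We read it off a possibly infinite unfolding, as one does with B\"ohm trees \cite{Bar}. Levels and degrees of types, and the plan of removing redexes from the highest level downwards, are taken from Luo's proof of quasi-normalisation \cite{LuoThesis,Luo}. Our rounds of reduction are a typed variant of the superdevelopments of Aczel and van Raamsdonk \cite{Raa}. Paying one exponential for each degree, and building towers from numerals of higher type, are classical in the simply typed $\lambda$-calculus \cite{Sch,Sta}.

The closest quantitative result we know is Leivant's theorem that finitely stratified polymorphism represents exactly the super-elementary functions \cite{Lei}. That calculus has no dependent types, strong sums or impredicative universe. Our lower bound uses his way of defining the tower function by moving down one level.

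\section{Proof of a criterion for well-foundedness of $\preceq$}

The terms of $ECC$ are the variables, the universes $\Prop$ and $\Type_i$ ($i\in\omega$), and the expressions
\[
\Pi x:A.B,\quad \lambda x:A.M,\quad MN,\quad \Sigma x:A.B,\quad \langle M,N\rangle_A,\quad \pi_1(M),\quad \pi_2(M),
\]
taken up to renaming of bound variables. The redexes $(\lambda x:A.M)N$ and $\pi_b(\langle M_1,M_2\rangle_A)$ contract to $[N/x]M$ and $M_b$. We write $\triangleright$ for reduction in any number of steps and $\simeq$ for conversion. The Church--Rosser theorem holds for all terms \cite[Chapter 3]{Luo}.

\begin{notation}
We put $\Type_{-1}:=\Prop$. The letter $Q$ stands for $\Pi$ or $\Sigma$. The non-dependent $\Pi$ and $\Sigma$ are written $A\to B$ and $A\times B$.
\end{notation}

The relation $\preceq$ is the union of the increasing sequence of relations $\preceq_i$ ($i\in\omega$), where $B\preceq_iA$ holds in the following cases:
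\begin{enumerate}[(a)]
\item $B\simeq A$;
\item $B\simeq\Type_b$ and $A\simeq\Type_a$ with $-1\leq b<a$;
\item $i>0$, $B\simeq Qx:B_1.B_2$ and $A\simeq Qx:A_1.A_2$, where $B_1\preceq_{i-1}A_1$, $B_2\preceq_{i-1}A_2$, and moreover $B_1\simeq A_1$ if $Q=\Pi$.
\end{enumerate}
Each $\preceq_i$ is transitive, by induction on $i$ and the Church--Rosser theorem. We write $B\prec A$ if $B\preceq A$ and $B\not\simeq A$. The \emph{length} of a decreasing sequence $A_0\succ\dots\succ A_r$ is $r$.

For a universe $U$, put $\alpha_U:=\lambda y:\Prop.(U\times yy)$, so that
\[
\alpha_U\alpha_U\simeq U\times(\alpha_U\alpha_U).
\]
With $U\equiv\Type_0$ this is the counterexample of \cite[Proposition 3.2]{KNTW}. With $U\equiv\Prop$ the term still has no normal form, but we shall see that nothing lies strictly below it. The following definition separates the two cases.

\begin{definition}\label{labels}
For a term $A$, the partial function $\ell_A$ from words over $\{1,2\}$ to $\omega$ is given by the following clauses, where $\varepsilon$ is the empty word.
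\begin{enumerate}
\item If $A\simeq\Type_i$ with $i\geq-1$, then $\ell_A(\varepsilon)=i+1$.
\item If $A\simeq\Sigma x:A_1.A_2$, then $\ell_A(1p)=\ell_{A_1}(p)$ and $\ell_A(2p)=\ell_{A_2}(p)$.
\item If $A\simeq\Pi x:A_1.A_2$, then $\ell_A(2p)=\ell_{A_2}(p)$.
\end{enumerate}
It is undefined wherever these clauses give no value. The \emph{weight} of $A$ is
\[
w(A):=\sum_{p\in\operatorname{dom}\ell_A}\ell_A(p)\ \in\ \omega\cup\{\infty\}.
\]
\end{definition}

By the Church--Rosser theorem, the three cases exclude each other, and $A_1,A_2$ are determined up to conversion and the name of $x$. Induction on $p$ therefore shows that $\ell_A(p)$ is well defined and invariant under conversion.

\begin{theorem}\label{criterion}
Let $A$ be any term. Let $F_A$ be the set of functions $f\colon\operatorname{dom}\ell_A\to\omega$ such that $f\leq\ell_A$ and $f(p)=\ell_A(p)$ for all but finitely many $p$, ordered pointwise.
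\begin{enumerate}
\item The map $B\mapsto\ell_B$ induces an order isomorphism from $\{B\mid B\preceq A\}/{\simeq}$ onto $F_A$.
\item An infinite decreasing sequence starts from $A$ if and only if $w(A)=\infty$.
\item If $w(A)<\infty$, then the longest decreasing sequence from $A$ has length $w(A)$, and there are exactly $\prod_p(\ell_A(p)+1)$ terms $B\preceq A$ up to conversion.
\end{enumerate}
\end{theorem}

We first treat each $\preceq_i$ separately. Let $F_A^i$ consist of those $f\in F_A$ that agree with $\ell_A$ on all words of length greater than $i$. Then $F_A=\bigcup_iF^i_A$.

\begin{lemma}\label{stages}
\begin{enumerate}
\item If $B\preceq_iA$, then $\ell_B\in F_A^i$.
\item Every $f\in F_A^i$ equals $\ell_B$ for some $B\preceq_iA$.
\item Let $B,C\preceq_iA$. If $\ell_B\leq\ell_C$, then $B\preceq_iC$. If $\ell_B=\ell_C$, then $B\simeq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
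Each part is proved by induction on $i$.

(1): In case (a) we have $\ell_B=\ell_A$. In case (b) both functions have domain $\{\varepsilon\}$, and $\ell_B(\varepsilon)<\ell_A(\varepsilon)$. In case (c), apply the induction hypothesis to the components; every word is then prefixed by one letter.

(2): If $f=\ell_A$, take $B:=A$. Otherwise $\ell_A$ has nonempty domain. If $A$ is convertible to a universe, take $B:=\Type_{f(\varepsilon)-1}$. If $A\simeq Qx:A_1.A_2$, then $\varepsilon\notin\operatorname{dom}\ell_A$, so $i>0$. The induction hypothesis gives $B_2\preceq_{i-1}A_2$ with $\ell_{B_2}(p)=f(2p)$. For $Q=\Sigma$ it also gives $B_1\preceq_{i-1}A_1$ with $\ell_{B_1}(p)=f(1p)$. For $Q=\Pi$ put $B_1:=A_1$. Take $B:=Qx:B_1.B_2$.

(3): If $A$ is convertible to a universe, so are $B$ and $C$, and the claim is clear. Suppose that $i>0$ and $A\simeq Qx:A_1.A_2$. By the Church--Rosser theorem we can write
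\[
B\simeq Qx:B_1.B_2,\qquad C\simeq Qx:C_1.C_2,\qquad B_b,C_b\preceq_{i-1}A_b\quad(b=1,2),
\]
with $B_1\simeq A_1\simeq C_1$ if $Q=\Pi$. (If $B\simeq A$, take $B_b:=A_b$, and likewise for $C$.) Apply the induction hypothesis to $B_2,C_2$, and also to $B_1,C_1$ if $Q=\Sigma$. In all remaining cases $B\simeq A\simeq C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
Part (1) follows from Lemma \ref{stages}, since any two terms below $A$ are $\preceq_iA$ for a common $i$. If $w(A)<\infty$, then $F_A$ is the product of the finitely many chains $\{0,\dots,\ell_A(p)\}$ with $\ell_A(p)>0$. This gives (3) and one direction of (2). If $w(A)=\infty$, then $\ell_A$ is positive at infinitely many words. Setting these values to $0$ one at a time gives an infinite decreasing sequence in $F_A$.
\end{proof}

If $A$ has a normal form, then $\operatorname{dom}\ell_A$ is finite by induction on that normal form. So Theorem \ref{criterion} contains \cite[Theorem 3.4]{KNTW}. The term $\alpha_{\Prop}\alpha_{\Prop}$ has infinite domain and weight $0$, so the extension is proper. In fact every recursively enumerable sufficient condition for well-foundedness misses some terms:

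\begin{prop}\label{complete}
The set of terms from which no infinite decreasing sequence starts is $\Sigma^0_2$-complete.
\end{prop}

\begin{proof}
The relation ``$\ell_A(p)$ is defined and positive'' is recursively enumerable in $A$ and $p$. The weight of $A$ is finite if and only if there is an $r$ such that this relation fails for all $p$ longer than $r$. This is a $\Sigma^0_2$ condition.

For hardness we use the $\Sigma^0_2$-complete set $\{e\mid W_e\text{ is finite}\}$, where $W_e$ is the $e$-th recursively enumerable set \cite{Soa}. Enumerate $W_e$ in stages, with finitely many elements at each stage. Regard untyped $\lambda$-terms as terms of $ECC$ by annotating every abstraction with $\Prop$. Recursive predicates are $\lambda$-definable on the Church numerals $\overline m$ \cite{Bar}. Hence there is a closed term $K$ such that $K\,\overline e\,\overline m\simeq\Type_0$ if a new element enters $W_e$ at stage $m$, and $K\,\overline e\,\overline m\simeq\Prop$ otherwise. A fixed point combinator gives a term $G$ with
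\[
G\,\overline e\,\overline m\simeq(K\,\overline e\,\overline m)\times(G\,\overline e\,\overline{m+1}).
\]
Then $w(G\,\overline e\,\overline0)$ is the number of stages at which $W_e$ grows. It is finite if and only if $W_e$ is.
\end{proof}

\section{Length of decreasing sequences from types in a valid context}

The \emph{height} $h(M)$ of a term is $0$ for variables and universes. Otherwise it is one more than the greatest height of an immediate subterm, type annotations included. A term or context is \emph{within $k$} if no $\Type_i$ with $i>k$ occurs in it. This places no restriction on typing derivations.

Let $\Len_k(n)$ be the supremum of the lengths of all decreasing sequences of terms that start from a $\Gamma$-type $A$, where $\Gamma$ and $A$ are within $k$ and $h(A)\leq n$. The size of $\Gamma$ is arbitrary.

\begin{theorem}\label{length}
We have $\Len_0(n)=2^n$. For $k\geq1$,
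\[
\Len_k(n)\leq t^k(n+\log^*n+2).
\]
If $k\geq1$ and $m:=n-3\lceil\log_2(n+k)\rceil-11\geq0$, then
\[
\Len_k(n)\geq t^k(m),
\]
and this is witnessed by a sequence of closed types.
\end{theorem}

Every type and its context are within some $k$, so this contains \cite[Theorem 3.3]{KNTW}.

\subsection{Preliminaries}

A \emph{$\Gamma$-object} is a term that has a type in $\Gamma$. A \emph{$\Gamma$-type} is a term that has a universe as a type in $\Gamma$. A context is \emph{valid} if it declares distinct variables and each declared type is a type in the preceding part. In a valid context the rules of $ECC$ are as follows, where premises about the body of a binder $x:B$ are read in the context extended by $x:B$.
\begin{itemize}
\item $\Type_i:\Type_{i+1}$ for $i\geq-1$, and variables have their declared types.
\item If $C:\Prop$, then $\Pi x:B.C:\Prop$. If $B,C:\Type_j$ with $j\geq0$, then $Qx:B.C:\Type_j$.
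\item If $P:C$, then $\lambda x:B.P:\Pi x:B.C$. If $M:\Pi x:B.C$ and $N:B$, then $MN:[N/x]C$.
\item If $M:B$, $N:[M/x]C$ and $C$ is a type, then $\langle M,N\rangle_{\Sigma x:B.C}:\Sigma x:B.C$. If $M:\Sigma x:B.C$, then $\pi_1(M):B$ and $\pi_2(M):[\pi_1(M)/x]C$.
\item $(\preceq)$: If $M:T$, $T\preceq T'$ and $T'$ is a type, then $M:T'$.
\end{itemize}

We use three known facts. The first two are from \cite[Chapter 3]{Luo}. The third is \cite[Theorem 4.5]{KNTW}, whose proof uses neither well-foundedness nor normalisation.
\begin{enumerate}[(F1)]
\item Judgements are preserved by weakening to a larger valid context, and by replacing a declared type with a convertible type. If $\Gamma,x:B,\Theta\vdash M:T$ and $\Gamma\vdash N:B$, then $\Gamma,[N/x]\Theta\vdash[N/x]M:[N/x]T$.
\item If $\Gamma\vdash M:T$, then $\Gamma$ is valid and $T$ is a $\Gamma$-type. If also $M\triangleright M'$, then $\Gamma\vdash M':T$.
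\item Every $\Gamma$-object has a principal type, that is, a type which is $\preceq$ all its types in $\Gamma$.
\end{enumerate}
A \emph{substitution from $\Gamma$ to $\Delta$}, for valid $\Gamma$ and $\Delta$, is a simultaneous substitution $\sigma$ with $\Delta\vdash\sigma x:\sigma B$ for each $x:B$ in $\Gamma$. By (F1), $\Gamma\vdash M:T$ then implies $\Delta\vdash\sigma M:\sigma T$.

\begin{definition}
\emph{Elimination contexts} are given by
\[
E::=[\,]\mid EN\mid\pi_1(E)\mid\pi_2(E).
\]
A \emph{base term} is a term $E[x]$ with $x$ a variable. The \emph{major term} of a redex is its abstraction or its pair. The \emph{domain} of $\lambda x:B.P$ is $B$. The \emph{local context} of an occurrence of a subterm in a $\Gamma$-object is $\Gamma$ extended by the declarations of the binders in whose scope the occurrence lies.
\end{definition}

Each subterm of an object is an object in its local context, as the rules show. Statements about subterms always refer to their local contexts.

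\begin{lemma}\label{shape}
\begin{enumerate}
\item If one type of an object is convertible to a universe, a $\Sigma$-type or a $\Pi$-type, then so is every other. In the last case the domains of the $\Pi$-types are convertible.
\item The types of a universe or of $Qx:B.C$ are convertible to universes. Those of $\lambda x:B.P$ are convertible to terms $\Pi x:B.C$. A pair which is an object has its annotation, a $\Sigma$-type, as a type.
\item Every object is a universe, a term $Qx:B.C$, an abstraction, a pair, a base term, or a term $E[R]$ with $R$ a redex. Abstractions and pairs are not types.
\end{enumerate}
\end{lemma}

\begin{proof}
(1): The two types have a common lower bound by (F3). Apply the definition of $\preceq$ and the Church--Rosser theorem.

(2): A derivation ends with a rule for the outermost constructor of its subject, followed by uses of $(\preceq)$.

(3): Write the object as $E[H]$, where $H$ is neither an application nor a projection. If $E\not\equiv[\,]$, then $H$ has a $\Pi$-type or a $\Sigma$-type, according to the innermost elimination. By (1) and (2), $H$ is then a variable or forms a redex with that elimination. The last assertion also follows from (1) and (2).
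\end{proof}

The first five forms in (3) are preserved by reduction. So a $\Gamma$-type that is convertible to a base term or to a term $Qx:B.C$ reduces to a $\Gamma$-type of that form. We always choose such representatives to be $\Gamma$-types.

\begin{definition}
Let $A$ be a $\Gamma$-type. Its \emph{level} $L_\Gamma(A)$ is the least $j\geq-1$ such that $\Gamma\vdash A':\Type_j$ for some $A'\simeq A$.

For $j,d\in\omega$, we say by recursion on $d$ that $A$ has \emph{$j$-degree at most $d$} if one of the following holds:
\begin{enumerate}
\item $L_\Gamma(A)<j$;
\item $A$ is convertible to a universe or a base term;
\item $d>0$ and $A$ is convertible to a $\Gamma$-type $Qx:B.C$, where $B$ and $C$ have $j$-degree at most $d-1$ in $\Gamma$ and in $\Gamma,x:B$ respectively.
\end{enumerate}
This condition is monotone in $d$. The least such $d$ is written $\delta^j_\Gamma(A)$. We put $\delta^j_\Gamma(A):=\infty$ if there is none.
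\end{definition}

We omit $\Gamma$ when it is clear. By (F1) and induction on $d$, levels and degrees are unchanged when the type, or a type declared in the context, is replaced by a convertible type. They do not increase under weakening. Levels do not increase under substitution. By the Church--Rosser theorem, every type $Qx:B.C$ satisfies
\begin{equation}\label{degree}
\delta^j(Qx:B.C)\leq1+\max\{\delta^j(B),\delta^j(C)\},
\end{equation}
with equality if its level is at least $j$.

\begin{lemma}\label{levels}
\begin{enumerate}
\item $L(\Type_i)=i+1$.
\item Let $A\equiv Qx:B.C$ be a $\Gamma$-type. Then
\[
L(C)\leq L(A)\leq\max\{0,L(B),L(C)\}.
\]
If $Q=\Sigma$, then $L(A)\geq0$. If $L(A)\geq0$, then $L(B)\leq L(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1): If $A'\simeq\Type_i$ has type $\Type_j$, then so has its reduct $\Type_i$. The rules give $\Type_{i+1}\preceq\Type_j$. The value $i+1$ is attained.

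(2): For the upper bound, take convertible representatives of $B$ and $C$ that attain their levels, and use (F1) and the formation rule. Now put $j:=L(A)$. By the Church--Rosser theorem and (F2), some reduct $Qx:B'.C'$ of $A$ has type $\Type_j$. Consider the formation rule in its derivation. Either $Q=\Pi$ and $C':\Prop$, in which case $j=-1=L(C)$. Or $B',C':\Type_i$ for some $i$ with $0\leq i\leq j$, in which case $L(B),L(C)\leq j$.
\end{proof}

\begin{lemma}\label{elim}
Let $\Gamma\vdash M:T$ with $L(T)\leq j$, and let $E[M]$ be a $\Gamma$-object. Then $E[M]$ has a type of level at most $j$. If $E[M]$ is a $\Gamma$-type, then $L(E[M])<j$.
\end{lemma}

\begin{proof}
For the first claim it suffices to treat a single elimination. If $MN$ is an object, then by Lemma \ref{shape}(1) we have $T\triangleright\Pi x:B.C$ with $\Gamma\vdash N:B$. So $MN$ has type $[N/x]C$. If $\pi_b(M)$ is an object, then $T\triangleright\Sigma x:B.C$. So $\pi_1(M)$ has type $B$ and $\pi_2(M)$ has type $[\pi_1(M)/x]C$. All these types have level at most $L(T)$, by Lemma \ref{levels}(2).

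If $E[M]$ is a type, then its type of level at most $j$ is convertible to some $\Type_i$, by Lemma \ref{shape}(1). Thus $E[M]:\Type_i$ and $i+1\leq j$.
\end{proof}

\begin{lemma}\label{subst}
Let $j\geq0$.
\begin{enumerate}
\item Let $\Gamma\vdash N:B$ with $L_\Gamma(B)\leq j$, and let $C$ be a $(\Gamma,x:B,\Theta)$-type. Then
\[
\delta^j_{\Gamma,[N/x]\Theta}([N/x]C)\leq\delta^j_{\Gamma,x:B,\Theta}(C).
\]
\item In Lemma \ref{elim}, $E[M]$ has a type of level at most $j$ and $j$-degree at most $\delta^j(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1): We may assume that $\delta^j(C)$ is finite, and we use induction on it. If $L(C)<j$ or $C$ is convertible to a universe, the same holds for $[N/x]C$. Suppose $C\simeq E[y]$. If $y\not\equiv x$, then the instance of $E[y]$ is again a base term. If $y\equiv x$, then $L(C)<j$ by Lemma \ref{elim}, and this case has been treated. In the remaining case $C\simeq Qy:C_1.C_2$ with components of smaller degree. Apply the induction hypothesis to them and use (\ref{degree}).

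(2): Consider again a single elimination, with the types constructed in the proof of Lemma \ref{elim}. If $L(T)<j$, the new type has level less than $j$, and hence degree $0$. If $L(T)=j$, then $L(B)\leq j$ by Lemma \ref{levels}(2), and $\delta^j(B),\delta^j(C)\leq\delta^j(T)$ by the equality in (\ref{degree}). Now apply (1).
\end{proof}

\subsection{Proof of the upper bound}

The weight of a type is controlled by its $1$-degree.

\begin{lemma}\label{weight}
If a $\Gamma$-type $A$ is within $k$ and $\delta^1(A)\leq d<\infty$, then $w(A)\leq(k+1)2^d$.
\end{lemma}

\begin{proof}
By the Church--Rosser theorem, $\simeq$ may be replaced by $\triangleright$ in Definition \ref{labels}. Reduction introduces no new universes, so all values of $\ell_A$ are at most $k+1$.

It remains to show that $\ell_A$ is positive at no more than $2^d$ words. Lemma \ref{levels} and induction on $p$ give $\ell_A(p)\leq L(A)$ for every type $A$. So there is no such word if $L(A)<1$. There is at most one if $A$ is convertible to a universe or a base term. In the remaining case of the definition of degree, induction on $d$ gives at most $2^{d-1}+2^{d-1}$.
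\end{proof}

We shall bound $\delta^1(A)$ by contracting only redexes of high level.

\begin{definition}
For $j,d\in\omega$, an object is \emph{$(j,d)$-bounded} if the major term of each of its redexes has a type of level at most $j$ and $j$-degree at most $d$. For $j\geq-1$, it is \emph{$j$-bounded} if each of these major terms has a type of level at most $j$.
\end{definition}

A type of a major term is not convertible to a universe or a base term. Hence
\begin{equation}\label{drop}
\text{every $(j,0)$-bounded object is $(j-1)$-bounded.}
\end{equation}

The types of major terms are not written in the object, and they may be much larger than it. We therefore estimate only the degrees of the domains of abstractions, which are subterms. The next two lemmas do this.

\begin{lemma}\label{explicit}
If $j\geq0$ and $A$ is a $j$-bounded $\Gamma$-type, then $\delta^j(A)\leq h(A)$.
\end{lemma}

\begin{proof}
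We use induction on $A$ and Lemma \ref{shape}(3). Universes and base terms have degree $0$. For $Qx:B.C$ use (\ref{degree}). If $A\equiv E[R]$ with $R$ a redex, then Lemma \ref{elim}, applied to the major term of $R$, gives $L(A)<j$.
\end{proof}

\begin{lemma}\label{top}
If $A$ is a $\Gamma$-type and both $\Gamma$ and $A$ are within $k$, then $L(A)\leq k+1$ and $\delta^{k+1}(A)\leq h(A)$.
\end{lemma}

\begin{proof}
Put $j:=k+1$. Call a valid context \emph{low} if each declared type has level at most $j$ in the preceding part. We prove the following statement by induction on $M$.
\begin{quote}
Let $\Gamma$ be low, let $M$ be a $\Gamma$-object within $k$, and let $\sigma$ be a substitution from $\Gamma$ to $\Delta$. If $E[\sigma M]$ is a $\Delta$-type, then it has level at most $j$ and $j$-degree at most $h(M)$.
\end{quote}
Here $\Delta$, $\sigma$ and $E$ need not be within $k$.

If $M$ is a universe, then $E\equiv[\,]$ and Lemma \ref{levels}(1) applies.

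If $M$ is a variable declared with type $B$, then $\sigma M$ has type $\sigma B$, of level at most $j$. By Lemma \ref{elim}, $E[\sigma M]$ has level less than $j$, and so degree $0$.

If $M$ is a pair with annotation $C$, then the induction hypothesis for $C$ gives $L(\sigma C)\leq j$. Since $\sigma M$ has type $\sigma C$, we conclude as for a variable.

If $M$ is $PN$ or $\pi_b(P)$, move this elimination into $E$ and apply the induction hypothesis to $P$.

Finally let $M$ be $Qx:B.P$ or $\lambda x:B.P$. The induction hypothesis for $B$, with the identity substitution and the empty elimination context, shows that $\Gamma,x:B$ is low.

In the first case $E\equiv[\,]$. Apply the induction hypothesis to $B$ with $\sigma$, and to $P$ with the substitution from $\Gamma,x:B$ to $\Delta,x:\sigma B$ that extends $\sigma$ by $x\mapsto x$. Then use Lemma \ref{levels}(2) and (\ref{degree}).

In the second case Lemma \ref{shape} gives $E\equiv E'[[\,]N]$ with $\Delta\vdash N:\sigma B$. Extending $\sigma$ by $x\mapsto N$ gives a substitution $\sigma'$ from $\Gamma,x:B$ to $\Delta$. We have $E[\sigma M]\triangleright E'[\sigma'P]$, and the latter is a $\Delta$-type by (F2). Apply the induction hypothesis to $P$.

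This proves the statement. Take $\sigma$ to be the identity and $E\equiv[\,]$. Induction on the length of the context shows that every valid context within $k$ is low, and the lemma follows.
\end{proof}

We now define one round of reduction. It contracts no $\beta$-redex whose major term has a type of level less than $j$. This restriction is needed because an abstraction that proves a proposition can have a domain of any level.

\begin{definition}
Fix $j\geq0$. For a $\Gamma$-object $M$, define $M^\sharp$ by recursion, treating subterms in their local contexts. The operation fixes variables and universes, and it commutes with $\Pi$, $\Sigma$, $\lambda$ and pairing, annotations included. Further:
\begin{enumerate}
\item $(\pi_b(P))^\sharp:=P_b$ if $P^\sharp\equiv\langle P_1,P_2\rangle_C$. Otherwise $(\pi_b(P))^\sharp:=\pi_b(P^\sharp)$.
\item $(PN)^\sharp:=[N^\sharp/x]S$ if $P^\sharp\equiv\lambda x:B.S$ and $P^\sharp$ has no type of level less than $j$. Otherwise $(PN)^\sharp:=P^\sharp N^\sharp$.
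\end{enumerate}
\end{definition}

Since $h([N/x]S)\leq h(N)+h(S)$, induction on $M$ gives
\begin{equation}\label{growth}
M\triangleright M^\sharp\qquad\text{and}\qquad h(M^\sharp)\leq2^{h(M)}-1.
\end{equation}

\begin{lemma}\label{round}
Let $j,d\in\omega$, and let $M$ be a $\Gamma$-object that satisfies one of the following:
\begin{enumerate}[(a)]
\item $M$ is $(j,d+1)$-bounded;
\item $M$ is $j$-bounded, and all domains of abstractions in $M$ have $j$-degree at most $d$;
\item all domains of abstractions in $M$ have level at most $j$ and $j$-degree at most $d$.
\end{enumerate}
Then $M^\sharp$ is $(j,d)$-bounded.
\end{lemma}

\begin{proof}
Each hypothesis is inherited by subterms. We use induction on $M$. In cases (b) and (c) we prove at the same time that $M^\sharp$ satisfies the stated condition on domains.

If $M$ is neither an application nor a projection, then all redexes of $M^\sharp$ lie in its immediate subterms, and the induction hypothesis applies. Replacing a declaration $x:B$ by $x:B^\sharp$ changes no level or degree, and $B^\sharp$ has the same level and degree as $B$.

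Let $M\equiv\pi_b(P)$. Then $M^\sharp$ is either a component of the pair $P^\sharp$, or the term $\pi_b(P^\sharp)$, which in that case is not a redex. Again the induction hypothesis suffices.

Let $M\equiv PN$. Suppose first that the second alternative of the definition applies, so that $M^\sharp\equiv P^\sharp N^\sharp$. If this term is a redex, its major term has a type of level less than $j$, and hence of degree $0$. Everything else is covered by the induction hypothesis.

It remains to treat the case where $P^\sharp\equiv\lambda x:B.S$ has no type of level less than $j$, and $M^\sharp\equiv[N^\sharp/x]S$. By (F2) and Lemma \ref{shape} we have $\Gamma\vdash N^\sharp:B$. We claim that
\begin{equation}\label{domain}
L(B)\leq j\qquad\text{and}\qquad\delta^j(B)\leq d.
\end{equation}
In case (c) this is part of the induction hypothesis for $P$.

Consider cases (a) and (b). Since $P$ reduces to an abstraction, Lemma \ref{shape}(3) shows that $P$ is an abstraction or has the form $E[R]$ with $R$ a redex. If $P$ is an abstraction, it is the major term of the redex $M$. Otherwise we apply Lemmas \ref{elim} and \ref{subst}(2) to the major term of $R$. Either way, $P$ has a type $T$ with $L(T)\leq j$, and with $\delta^j(T)\leq d+1$ in case (a).

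By (F2), $T$ is also a type of $P^\sharp$. Hence $L(T)=j\geq0$, and $T\triangleright\Pi x:B'.C$ with $B'\simeq B$. Lemma \ref{levels}(2) gives $L(B)\leq j$. The bound on $\delta^j(B)$ follows from the equality in (\ref{degree}) in case (a), and from the induction hypothesis for $P$ in case (b). This proves (\ref{domain}).

A redex of $[N^\sharp/x]S$ is of one of three kinds.
\begin{enumerate}
\item It lies in a copy of $N^\sharp$. Then the induction hypothesis for $N$ and weakening give its major term a suitable type.
\item It is the instance of a redex of $S$. The major term of that redex has a suitable type by the induction hypothesis for $P$. Since $L(B)\leq j$, Lemma \ref{subst}(1) shows that the instance of this type is still suitable.
\item It comes from a subterm $xN'$ or $\pi_b(x)$ of $S$. Then its major term is a copy of $N^\sharp$. This has type $B$, which is suitable by (\ref{domain}) and weakening.
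\end{enumerate}
So $M^\sharp$ is $(j,d)$-bounded. Finally, every abstraction in $M^\sharp$ lies in a copy of $N^\sharp$ or is the instance of an abstraction in $S$. The condition on domains therefore follows by the arguments for the first two kinds.
\end{proof}

Put $2_0(n):=n$, $2_{r+1}(n):=2^{2_r(n)}$ and $g(n):=2_n(n)$. The function $g$ is increasing.

\begin{prop}\label{quasi}
Let $M$ be a $\Gamma$-object with $h(M)\leq n$, and let $\Gamma$ and $M$ be within $k$. For $1\leq r\leq k+2$, the term $M$ reduces to a $(k+1-r)$-bounded object of height at most $g^r(n)$.
\end{prop}

\begin{proof}
If $n=0$, there are no redexes. Let $n\geq1$, and use induction on $r$.

For $r=1$ put $j:=k+1$. The domains of abstractions in $M$ have height at most $n-1$, and they and their local contexts are within $k$. By Lemma \ref{top}, hypothesis (c) of Lemma \ref{round} holds with $d=n-1$. So one round gives a $(j,n-1)$-bounded object. After $n-1$ further rounds, using (a), we reach a $(j,0)$-bounded object. It is $k$-bounded by (\ref{drop}), and its height is at most $2_n(n)$ by (\ref{growth}).

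Now suppose that $r\leq k+1$ and that we have reached a $j$-bounded object of height at most $H:=g^r(n)$, where $j:=k+1-r\geq0$. The domains of its abstractions are $j$-bounded types of height at most $H-1$. By Lemma \ref{explicit}, hypothesis (b) holds with $d=H-1$. As before, $H$ rounds give a $(j-1)$-bounded object of height at most $g(H)$.
\end{proof}

For $r=k+2$, every remaining major term is a proof of a proposition. It is then an abstraction, because $\Sigma$-types have level at least $0$. This is the quantitative form of quasi-normalisation mentioned in the introduction.

\begin{proof}[Proof of the upper bounds in Theorem \ref{length}]
Let $A$ be a $\Gamma$-type with $h(A)\leq n$, where $\Gamma$ and $A$ are within $k$. We have $\delta^1(A)\leq g^k(n)$. For $k=0$ this is Lemma \ref{top}. For $k\geq1$, Proposition \ref{quasi} with $r=k$ gives a $1$-bounded reduct of height at most $g^k(n)$, and Lemma \ref{explicit} applies to it. By Lemma \ref{weight} and Theorem \ref{criterion},
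\[
\Len_k(n)\leq(k+1)\,2^{g^k(n)}.
\]
In particular $\Len_0(n)\leq2^n$.

Let $k\geq1$. For every $H$ we have $g(H)\leq t(H+\log^*H)\leq t(2H)$. Put $m_1:=n+\log^*n$ and $m_{i+1}:=2t(m_i)$. Then $g^i(n)\leq t(m_i)$ by induction on $i$. The $m_i$ increase strictly, so $k+1\leq m_k+2\leq t(m_k+1)$. Since $a^2\leq2^a$ for $a=2$ and for $a\geq4$, we get
\[
\Len_k(n)\leq t(m_k+1)^2\leq t(m_k+2).
\]
Finally $2a+2\leq2^{2^a}$ for $a\geq1$, so $m_{i+1}+2\leq t(m_i+2)$. Therefore $t(m_k+2)\leq t^k(m_1+2)$.
\end{proof}

\subsection{Proof of the lower bound}

For a type $Y$, put $Y^{(0)}:=Y$ and $Y^{(r+1)}:=Y^{(r)}\to Y^{(r)}$. The Church numeral
\[
c_a[Y]:=\lambda f:Y^{(1)}.\lambda z:Y.f^az
\]
has type $Y^{(2)}$. For $a\geq1$, induction on $a$ gives $(c_2[Y])^af\simeq\lambda z:Y.f^{2^a}z$. Hence
\begin{equation}\label{exp}
c_a[Y^{(1)}]\;c_2[Y]\simeq c_{2^a}[Y]\qquad(a\geq1).
\end{equation}
For $i\geq0$ we define the following closed terms, whose types are shown on the right:
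\begin{align*}
\Nat_i&:=\Pi X:\Type_i.X^{(2)}&&:\ \Type_{i+1},\\
\nu_{a,i}&:=\lambda X:\Type_i.c_a[X]&&:\ \Nat_i,\\
e_i&:=\lambda u:\Nat_i.\lambda X:\Type_i.u\,X^{(1)}\,c_2[X]&&:\ \Nat_i\to\Nat_i,\\
s_i&:=\lambda u:\Nat_{i+1}.u\,\Nat_i\,e_i\,\nu_{1,i}&&:\ \Nat_{i+1}\to\Nat_i,\\
D&:=\lambda X:\Type_1.(\Type_0\times X)&&:\ \Type_1\to\Type_1.
\end{align*}
By (\ref{exp}), $e_i\,\nu_{a,i}\simeq\nu_{2^a,i}$ for $a\geq1$. Therefore
\begin{equation}\label{tower}
e_i^a\,\nu_{1,i}\simeq\nu_{t(a),i}\qquad\text{and}\qquad s_i\,\nu_{a,i+1}\simeq\nu_{t(a),i}.
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem \ref{length}]
For $k=0$, put $T_0:=\Type_0$ and $T_{r+1}:=T_r\times T_r$. The closed type $T_n$ has height $n$ and weight $2^n$.

Let $k\geq1$, and let $m\geq0$ be as in the theorem. Put $O:=\Type_1$ if $k=1$, and $O:=\Nat_k$ if $k\geq2$. We apply $m+k$ closed abstractions in succession to $c_1[O^{(m)}]$. The first $m$ are $p_{m-1},\dots,p_0$, where
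\[
p_r:=\lambda y:O^{(r+3)}.y\,c_2[O^{(r)}]\ :\ O^{(r+3)}\to O^{(r+2)}.
\]
By (\ref{exp}), they produce $c_{t(m)}[O]$ up to conversion. If $k=1$, the last abstraction is $\lambda y:O^{(2)}.y\,D\,\Prop$. If $k\geq2$, the last $k$ abstractions are
\[
\lambda y:O^{(2)}.y\,e_k\,\nu_{1,k},\qquad s_{k-1},\ \dots,\ s_2,\qquad\lambda u:\Nat_2.u\,\Type_1\,D\,\Prop,
\]
where the middle list is empty for $k=2$. By (\ref{tower}), the first of these produces $\nu_{t^2(m),k}$, and the middle ones turn it into $\nu_{t^k(m),2}$. In both cases the final result has type $\Type_1$ and is convertible to
\begin{equation}\label{product}
\Type_0\times(\Type_0\times\dots\times(\Type_0\times\Prop)\cdots),
\end{equation}
with $t^k(m)$ copies of $\Type_0$. All the terms used are within $k$.

We now count heights. We have $h(O^{(r)})\leq r+3$, and $h(c_a[O^{(r)}])\leq r+5$ for $a\leq2$. So $h(p_r)\leq r+7$. Also $h(e_i)=7$, and each of the last $k$ abstractions has height at most $10$. Thus the initial numeral and all $m+k$ abstractions have height at most $m+10$.

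If $F$ and $G$ are composable closed abstractions and $S$ is the domain of $F$, then their composite $\lambda y:S.G(Fy)$ has height at most $\max\{h(F),h(G)\}+3$. Compose the $m+k$ abstractions along a balanced binary tree, and apply the result to $c_1[O^{(m)}]$. This gives a closed type $A$ within $k$, convertible to (\ref{product}), with
\[
h(A)\leq m+11+3\lceil\log_2(m+k)\rceil\leq n.
\]
Replacing the copies of $\Type_0$ in (\ref{product}) by $\Prop$ one at a time gives a decreasing sequence of closed types that starts from $A$ and has length $t^k(m)$.
\end{proof}

The number $k$ of iterations is also optimal if a type is measured by the number $s$ of nodes in its syntax tree. The height is less than $s$, so the upper bound holds with $s$ in place of $n$. A term of height $n$ has at most $3^{n+1}$ nodes, so for fixed $k\geq1$ the types above give sequences of length $t^k(\Omega(\log s))$. This eventually exceeds $t^{k-1}(2_r(s))$ for every fixed $r$.

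\end{document}
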